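# Tight Iteration Bounds for the Inner-Approximation Method with a Concave Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner-approximation method of Sinha, Das, Anand and Jayaswal interpolates a concave function on a sample set, solves the resulting relaxation exactly, and adds the solution to the set. We determine its worst-case iteration count when the concave function appears in a constraint and depends on a fixed number $n$ of variables. For every strongly concave function, we construct problems on which the method needs $\Omega(\epsilon^{-(n+1)/2})$ iterations to reduce the violation to $\epsilon$, although $O(\epsilon^{-n/2})$ sample points suffice. Suppose that $N$ sample points may be placed freely and at any time, with $N$ at most a small multiple of $\epsilon^{-n/2}$. Then $\Omega(N^{-1/n}\epsilon^{-(n+1)/2})$ iterations remain necessary, even for a linear program with one concave quadratic constraint. We prove a matching upper bound for all continuous concave functions, provided that the variables stay a fixed distance inside the initial polytope. It is attained by an initial grid and, in expectation, by random initial points. Under the same proviso, adding one random point per iteration reduces the expected count to $O(\epsilon^{-n/2})$.

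## 1. Introduction

Concave costs model economies of scale in facility location (Soland, 1974), production-transportation planning (Holmberg and Tuy, 1999) and many related problems. When such a cost is limited by a budget, the model contains a concave constraint, also called a reverse convex constraint. A single constraint of this kind can make the feasible region non-convex or disconnected.

Early exact methods for these problems are due to Hillestad and Jacobsen (1980) and Tuy (1987). Yamada et al. (2000) approximated the excluded convex set by polytopes from inside and proved asymptotic convergence. Sinha et al. (2022) proposed a general inner-approximation (IA) algorithm for mixed integer problems. It uses only function values, and it refines the approximation at the solution of the current relaxation. The same refinement rule is used for separable objectives by Brun and Sun (2024). Sinha et al. analyze concave objectives and apply the algorithm to a concave constraint in their Appendix B, without an iteration bound. They regard sample points other than the initial vertices and the iterates as optional.

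Known results on related methods suggest an iteration count of order $\epsilon^{-n/2}$. This is the worst-case size of a polyhedral $\epsilon$-approximation of a convex surface of dimension $n$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Adaptive schemes attain it by refining where the error is largest or nearly so (Rote, 1992; Lotov et al., 2004). The same order arises in constrained global optimization with Lipschitz gradients (Vinod et al., 2020). Most recently, Pirani (2026) showed that it bounds the number of tangent cuts to a smooth convex function, *however the cut points are selected*, as long as each cut removes an error larger than $\epsilon$. None of these results covers the IA algorithm, which uses secants and does not look for the largest error.

In this paper, we show that the order $\epsilon^{-n/2}$ fails for the IA algorithm with a concave constraint, and we find the correct order. Call a sample point *auxiliary* if it belongs to the initial set or is added by any rule other than sampling the current solution. Fix $n$, and assume that the variables stay a fixed distance inside the initial polytope. For $N$ up to a small multiple of $\epsilon^{-n/2}$, the worst-case number of iterations with the best use of $N$ auxiliary points is

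$$\Theta\big(N^{-1/n}\,\epsilon^{-(n+1)/2}\big).$$

The lower bound allows the auxiliary points to be chosen adaptively, with full knowledge of the problem. The upper bound needs only a grid, and it requires neither smoothness nor strict concavity. Hence the original algorithm can be worse than a fixed grid by a factor of order $\epsilon^{-1/2}$. To remove this factor, a constant fraction of all sample points must be auxiliary. We also give a single smooth problem, independent of $\epsilon$, on which the exponent $(n+1)/2$ is attained.

The upper bound follows from an inequality valid for every sequence of sample points that keeps this distance from the boundary. The sum of the $(n+1)/2$-th powers of the errors removed is at most a constant times the square root of the mean initial error. Sequences in which each point is separated from the convex hull of its predecessors were studied by Artstein et al. (2004) in connection with entropy duality. Our proof borrows two ideas. The first is to follow a point and its slope together, as Dudley and Bronshtein and Ivanov do. The second is to group caps as in Bárány and Larman (1988) and to pair each cap with a dual region of reciprocal volume, as in Arya et al. (2019).

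Section 2 describes the algorithm and proves the upper bounds. Section 3 constructs the hard problems. Section 4 realizes them with linear side constraints and treats separable functions. Section 5 concludes, and the Appendix traces the algorithm on a small example.

## 2. Algorithm Description

The problems studied here have the form

$$\min_{x,t,u}\ f(x,t,u)\qquad\text{subject to}\qquad \phi(x)\le t,\qquad (x,t,u)\in F, \tag{1}$$

where $x\in\mathbb R^n$, $t\in\mathbb R$, and $u$ collects any other variables. The function $f$ is continuous, the set $F$ is compact, and the problem is feasible. In applications, $f$ is convex and $F$ is given by convex constraints and integrality restrictions. The function $\phi$ is concave and continuous on a polytope $P$, with $V=\max_P\phi-\min_P\phi>0$.

Let $X$ be the projection of $F$ on the $x$-space, and let $\mathbb B$ be the Euclidean unit ball. We assume throughout that, for some $\rho>0$,

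$$X+2\rho\mathbb B\subseteq P. \tag{2}$$

Sinha et al. do not impose this margin. It can be arranged whenever $\phi$ is concave on a box slightly larger than the variable bounds. We write

$$Q=\{x:x+\rho\mathbb B\subseteq P\},\qquad M=V\Big(1+\frac{\operatorname{diam}P}{\rho}\Big),\qquad \nu=\frac{n+1}{2}.$$

The volume of the unit ball in $\mathbb R^k$ is $\omega_k$, with $\omega_0=1$, and $e_1,\dots,e_n$ are the coordinate vectors. Positive constants $C_n$ and $\kappa_n$ depend only on $n$, while $C$ may also depend on $P$ and $\rho$. Their values may change between occurrences.

For a finite set $S$ with $\operatorname{conv}S=P$, the inner approximation is

$$\hat\phi(x|S)=\max\Big\{\sum_{z\in S}\mu_z\phi(z):\ \sum_{z\in S}\mu_z=1,\ \sum_{z\in S}\mu_zz=x,\ \mu\ge0\Big\}. \tag{3}$$

It is concave and piecewise linear, and its values lie between $\min_P\phi$ and $\max_P\phi$. The error

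$$\xi(x|S)=\phi(x)-\hat\phi(x|S)$$

is non-negative, vanishes on $S$, and does not increase when points are added. Replacing $\phi$ by $\hat\phi(\cdot|S)$ in (1) gives a relaxation, denoted Mod-$S$.

If a convex or concave function on $P$ has a range of length at most $V$, its sub- or supergradients at distance at least $r$ from the boundary have norm at most $V/r$. Consequently, an affine function supporting $\hat\phi$ at a point of $X$ exceeds $\phi$ by at most $M$ at every sample point. These excesses are the dual slacks of (3), so $M$ is a valid BigM in the Karush-Kuhn-Tucker reformulation of Mod-$S$.

We do not use Theorem 2 of Sinha et al., which asserts that $\hat\phi$ inherits the Lipschitz constant of $\phi$, because it fails for $n\ge2$. For example, sample $\phi(x)=-\|x\|^2$ at the corners of $[-1,1]\times[0,1]$ and at $(0,s)$. Then $\hat\phi(0,0)=-1$ and $\hat\phi(0,s)=-s^2$, however small $s>0$ is.

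**Algorithm 1** (IA algorithm for a concave constraint)

1. Choose a finite set $S_1$ with $\operatorname{conv}S_1=P$, and set $c\leftarrow1$.
2. Find an optimal solution $(z^c,t^c,u^c)$ of Mod-$S_c$.
3. If $\phi(z^c)-t^c\le\epsilon$, stop.
4. Form $S_{c+1}$ by adding $z^c$ and, optionally, finitely many auxiliary points of $P$ to $S_c$.
5. Set $c\leftarrow c+1$ and return to step 2.

The original algorithm adds no auxiliary points in step 4. At termination, the violation is at most $\epsilon$ and the objective value is at most the optimum of (1). We write $T(\epsilon)$ for the number of relaxations solved. All our bounds hold for every way of breaking ties in step 2.

The *gap* at iteration $c$ is $\theta_c=\xi(z^c|S_c)$. Since $t^c\ge\hat\phi(z^c|S_c)$,

$$\theta_c>\epsilon\qquad\text{for all }c<T(\epsilon). \tag{4}$$

### 2.1. The Initial Set

The initial set will enter the upper bound through its mean error

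$$\bar\xi(S)=\frac1{\operatorname{vol}Q}\int_Q\xi(x|S)\,dx .$$

The following estimate is of a standard kind. We prove it because it is needed for non-smooth functions.

**Theorem 1.** *Let $S$ have $N$ points, consisting of the vertices of $P$ and either (a) all points of a translate of $h\mathbb Z^n$ that lie in $P$, or (b) $N_0\ge1$ independent uniform points of $P$. Then $\bar\xi(S)\le CVN^{-2/n}$, in expectation in case (b).*

*Proof.* In case (b), put $h=(\operatorname{vol}P/N_0)^{1/n}$. Let $s_0=\rho/(2n)$. If $h>s_0$, then $N\le C$ and the claim follows from $\xi\le V$. Otherwise $N\le Ch^{-n}$, so it suffices to prove the bound $CVh^2$.

Put $g=-\phi$. For $x\in Q$ and $0<s\le s_0$, define

$$\Delta_s(x)=\sum_{k=1}^n\big[g(x+nse_k)+g(x-nse_k)-2g(x)\big]\ge0.$$

The function $g$ is $(2V/\rho)$-Lipschitz on $Q+\frac\rho2\mathbb B$. On a chord $[a,b]$ of $Q$ parallel to $e_k$, the integral of the $k$-th term equals

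$$\int_0^{ns}\big[g(b+\tau)-g(b+\tau-ns)-g(a+\tau)+g(a+\tau-ns)\big]d\tau\le \frac{4V}{\rho}(ns)^2 .$$

Hence the mean of $\Delta_s$ over $Q$ is at most $CVs^2$.

Call $x$ *$s$-surrounded* if each of the $2^n$ closed axis-parallel cubes of side $s$ with a corner at $x$ contains a point of $S$. No hyperplane strictly separates $x$ from these points, so $x$ lies in their convex hull. The points themselves lie in $\operatorname{conv}\{x\pm nse_k\}\subseteq P$. Let $\ell$ be an affine function supporting $g$ at $x$. The convex function $g-\ell$ is non-negative, so on this cross-polytope it is at most the sum of its vertex values, which is $\Delta_s(x)$. It follows that $\xi(x|S)\le\Delta_s(x)$.

In case (a), every $x\in Q$ is $h$-surrounded, and the proof is complete. In case (b), $x$ fails to be $s$-surrounded with probability at most $2^n\exp(-(s/h)^n)$. With $K=\lfloor s_0/h\rfloor\ge s_0/(2h)$, we obtain

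$$\mathbb E\,\xi(x|S)\le 2^n\sum_{j=1}^K\exp\big(-(j-1)^n\big)\Delta_{jh}(x)+2^nV\exp(-K^n).$$

Averaging over $Q$ and using $\exp(-K^n)\le K^{-2}$ gives $CVh^2$. ∎

### 2.2. Convergence Results

By (4) and the slope bound, the iterates before termination are separated by a distance of order $\epsilon$. This gives only $T(\epsilon)=O(\epsilon^{-n})$. To do better, we use a potential that falls by a multiple of $\theta_c^{\nu}$ at each iteration. We first work in normalized coordinates, with a convex function in place of $\phi$.

**Theorem 2.** *Let $g\ge0$ be convex and continuous on a compact convex subset of $\mathbb R^n$, and let $z^1,\dots,z^T$ be interior points of this set. Suppose that $y^c\in\mathbb R^n$ and $\theta_c\in(0,1]$ satisfy*

$$g(z^j)\ge g(z^c)+\theta_c+\langle y^c,z^j-z^c\rangle\qquad\text{for all }j<c, \tag{5}$$

*and that $\|z^c\|$, $\|y^c\|$ and $g(z^c)$ are at most $1$ for all $c$. Then $\sum_c\theta_c^\nu\le C_n$.*

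*Proof.* For $2\le c\le T+1$, let $\Gamma_c(x)$ be the least value of $\sum_{j<c}\mu_jg(z^j)$ over convex combinations $x=\sum_{j<c}\mu_jz^j$, or $+\infty$ if there is none. Consider the Moreau envelopes

$$H_c(w)=\min_x\Big\{\Gamma_c(x)+\tfrac12\|x-w\|^2\Big\},\qquad H(w)=\min_x\Big\{g(x)+\tfrac12\|x-w\|^2\Big\}.$$

We have $H_c\ge H_{c+1}\ge H\ge0$. Put $d_c=H_c-H$ and define

$$\Phi_c=\int_{4\mathbb B}\sqrt{d_c(w)}\,dw .$$

On $4\mathbb B$ we have $d_2\le H_2\le1+25/2$, so $\Phi_2\le C_n$. Since $\theta_1\le1$, it suffices to prove $\Phi_c-\Phi_{c+1}\ge\kappa_n\theta_c^\nu$ for $2\le c\le T$.

Fix $c$, write $z=z^c$ and $y=y^c$, and let $p$ be a subgradient of $g$ at $z$. Put

$$\sigma=\sqrt{\theta_c/2},\qquad r=\min\{1,\|p-y\|\}.$$

Take the segment of length $r/2$ that starts at $y$ and points towards $p$. Let $U$ be the set of points within distance $\sigma$ of this segment. Then $z+U\subseteq4\mathbb B$ and

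$$\operatorname{vol}U=\omega_n\sigma^n+\tfrac12\omega_{n-1}\sigma^{n-1}r\ge\kappa_n\sigma^{n-1}(r+\sigma). \tag{6}$$

Let $v\in U$ and $w=z+v$. Choose $y'=(1-\lambda)y+\lambda p$ with $0\le\lambda\le\frac12$ and $\|v-y'\|\le\sigma$. Combining (5) with the subgradient inequality gives

$$g(z^j)\ge g(z)+\sigma^2+\langle y',z^j-z\rangle\qquad(j<c).$$

Thus $\Gamma_c(x)\ge g(z)+\sigma^2+\langle y',x-z\rangle$ for all $x$. Completing the square, we find

$$H_c(w)\ge g(z)+\sigma^2+\tfrac12\|v\|^2-\tfrac12\|v-y'\|^2 .$$

The choice $x=z$ gives $H_{c+1}(w)\le g(z)+\frac12\|v\|^2$. Therefore

$$d_c(w)\ge d_{c+1}(w)+\tfrac12\sigma^2. \tag{7}$$

Next we bound $d_{c+1}(w)$. If $r<1$, the subgradient inequality gives $H(w)\ge g(z)+\frac12\|v\|^2-\frac12\|v-p\|^2$, so $d_{c+1}(w)\le\frac12(r+\sigma)^2$. If $r=1$, then $d_{c+1}(w)\le H_{c+1}(w)\le1+\frac12(\frac32+\sigma)^2$. In both cases, $d_{c+1}(w)+\frac12\sigma^2\le4(r+\sigma)^2$. With (7), this yields

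$$\sqrt{d_c(w)}-\sqrt{d_{c+1}(w)}\ge\frac{\sigma^2/2}{2\sqrt{d_{c+1}(w)+\sigma^2/2}}\ge\frac{\sigma^2}{8(r+\sigma)} .$$

Integrating over $z+U$ and using (6), we get $\Phi_c-\Phi_{c+1}\ge\kappa_n\sigma^{n+1}$, as required. ∎

Theorem 2 gives the exponent, but it does not reflect the quality of the initial set. For that purpose we apply it separately to groups of iterations, in coordinates adapted to each group.

We use the theorem of John (1948): every compact convex set $E\subset\mathbb R^n$ with non-empty interior satisfies $m+J\subseteq E\subseteq m+nJ$ for some point $m$ and some ellipsoid $J$ centered at the origin. The polar $J^\circ$ of such an ellipsoid satisfies $\operatorname{vol}J\cdot\operatorname{vol}J^\circ=\omega_n^2$.

**Theorem 3.** *Assume (2). Let $z^1,z^2,\dots$ be arbitrary points of $X$, and let $S_c$ be finite sets with $\operatorname{conv}S_c=P$ and $S_{c+1}\supseteq S_c\cup\{z^c\}$. Then the gaps $\theta_c=\xi(z^c|S_c)$ satisfy*

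$$\sum_c\theta_c^{(n+1)/2}\le C_n\,M^{n/2}\,\bar\xi(S_1)^{1/2}. \tag{8}$$

*Proof.* It suffices to consider finitely many indices, all with $\theta_c>0$. Put $g=-\phi$, $G_c=-\hat\phi(\cdot|S_c)$ and $\xi=\xi(\cdot|S_1)$. Let $y^c$ be a subgradient of $G_c$ at $z^c$. Then $\|y^c\|\le V/\rho$ and

$$g(x)+\xi(x)\ge G_c(x)\ge g(z^c)+\theta_c+\langle y^c,x-z^c\rangle\qquad(x\in P). \tag{9}$$

Since $G_c(z^j)=g(z^j)$ for $j<c$, condition (5) holds.

*Step 1: a level set for each iteration.* For $x\in Q$ and $y\in\mathbb R^n$, define

$$D(x,y)=g(x)-\langle y,x\rangle-\min_{x'\in Q}\{g(x')-\langle y,x'\rangle\},\qquad \xi^*(y)=\min_{x\in Q}\{\xi(x)+D(x,y)\}.$$

The function $D(\cdot,y)$ is convex and has minimum $0$. Choose $o^c\in Q$ with $D(o^c,y^c)=0$, and put

$$\delta_c=D(z^c,y^c)+\theta_c,\qquad E_c=\{x\in Q:D(x,y^c)\le\delta_c\}.$$

Then $z^c\in E_c$ and $D(\cdot,y^c)\le M$ on $Q$. Also,

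$$\theta_c\le\delta_c=G_c(z^c)-g(o^c)-\langle y^c,z^c-o^c\rangle\le M.$$

Inequality (9) gives

$$\xi(x)+D(x,y^c)\ge\delta_c\qquad(x\in Q). \tag{10}$$

By convexity, for every $\lambda\ge1$,

$$D(x,y^c)\le\lambda\delta_c\quad\Longrightarrow\quad x\in o^c+\lambda(E_c-o^c). \tag{11}$$

In particular, $Q\subseteq o^c+(M/\delta_c)(E_c-o^c)$, so $E_c$ has non-empty interior. Let $m^c$ and $J_c$ be given by John's theorem for $E_c$.

*Step 2: a set of points and a set of slopes.* Define

$$A_c=\tfrac12o^c+\tfrac14m^c+\tfrac14E_c,\qquad B_c=\big\{y:\langle y-y^c,x-x'\rangle\le\tfrac14\delta_c\ \text{ for all }x,x'\in E_c\big\}.$$

The set $A_c\subseteq E_c$ contains a translate of $\frac14J_c$, and $B_c$ contains $y^c+\frac{\delta_c}{8n}J_c^\circ$. Hence

$$\operatorname{vol}A_c\cdot\operatorname{vol}B_c\ge\kappa_n\delta_c^n. \tag{12}$$

Convexity and (10) give

$$D(x,y^c)\le\tfrac12\delta_c\le\xi(x)\qquad(x\in A_c). \tag{13}$$

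Now let $y\in B_c$ and $x\in Q$. We have the identity

$$D(x,y)=D(x,y^c)-\langle y-y^c,x-o^c\rangle+D(o^c,y).$$

By (11), the inner product has absolute value at most $\frac14\max\{\delta_c,D(x,y^c)\}$. Taking $x$ with $D(x,y)=0$ shows that $0\le D(o^c,y)\le\frac14\delta_c$. Consequently,

$$\begin{aligned}D(x,y^c)-\tfrac14\delta_c\le D(x,y)&\le\tfrac32\delta_c&&(x\in E_c),\\ D(x,y)&\ge\tfrac34D(x,y^c)&&(x\in Q\setminus E_c).\end{aligned} \tag{14}$$

From (10) and (14), we get $\xi^*(y)\ge\frac34\delta_c$. For $x\in A_c$, (13) and (14) give $\xi^*(y)\le\xi(x)+\frac32\delta_c\le4\xi(x)$. Thus

$$\tfrac34\delta_c\le\xi^*(y)\le4\xi(x)\qquad(x\in A_c,\ y\in B_c). \tag{15}$$

Since $Q-Q\subseteq(M/\delta_c)(E_c-E_c)$ and $\|y^c\|\operatorname{diam}Q\le M$, every $B_c$ lies in

$$Y=\{y:\langle y,x-x'\rangle\le2M\ \text{ for all }x,x'\in Q\}.$$

If $J$ is the ellipsoid from John's theorem for $Q$, then $Y\subseteq MJ^\circ$. Therefore

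$$\operatorname{vol}Q\cdot\operatorname{vol}Y\le C_nM^n. \tag{16}$$

*Step 3: neighboring iterations.* The *level* of $c$ is $\lfloor\log_2\delta_c\rfloor$. Call $c$ and $i$ *neighbors* if they have the same level and either $A_c\cap A_i\ne\emptyset$ or $B_c\cap B_i\ne\emptyset$. Every index is its own neighbor. Put $\lambda=10(n+1)$. We claim that neighbors satisfy

$$D(x,y^i)\le\lambda\delta_i\qquad(x\in E_c). \tag{17}$$

Suppose first that $y\in B_c\cap B_i$. For $x\in E_c$, (14) gives $D(x,y)\le\frac32\delta_c\le3\delta_i$. Applying (14) with the index $i$, we conclude that $D(x,y^i)\le4\delta_i$.

Suppose instead that $\bar x\in A_c\cap A_i$. The function $\ell=D(\cdot,y^i)-D(\cdot,y^c)+\delta_c$ is affine, and $\ell\ge D(\cdot,y^i)\ge0$ on $E_c$. John's inclusions therefore give $\max_{E_c}\ell\le(n+1)\ell(m^c)$. The definition of $A_c$ gives $\ell(m^c)\le4\ell(\bar x)$. By (13), $\ell(\bar x)\le\frac12\delta_i+\delta_c\le\frac52\delta_i$. This proves (17).

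Now fix $i$ and write $J_i=L\mathbb B$ with $L$ invertible. For any neighbor $c$, (17) and (11) give $z^c-o^i\in2n\lambda J_i$. Exchanging $c$ and $i$ in (17) shows that the affine function $D(\cdot,y^c)-D(\cdot,y^i)$ takes values in $[-\delta_i,2\lambda\delta_i]$ on $E_i$. Its gradient is $y^i-y^c$, so

$$2\|L^{\mathsf T}(y^c-y^i)\|\le3\lambda\delta_i.$$

Substitute $x=o^i+2n\lambda L\tilde x$, and set

$$\Lambda=3n\lambda^2\delta_i,\qquad\tilde g(\tilde x)=\frac{D(x,y^i)}\Lambda,\qquad\tilde y^c=\frac{2n\lambda L^{\mathsf T}(y^c-y^i)}\Lambda,\qquad\tilde\theta_c=\frac{\theta_c}\Lambda .$$

This substitution preserves (5), and $\tilde g\ge0$. The points $z^c$ are interior to $Q$ by (2). For all neighbors $c$ of $i$, the quantities $\|\tilde z^c\|$, $\|\tilde y^c\|$, $\tilde g(\tilde z^c)$ and $\tilde\theta_c$ are at most $1$. Theorem 2, applied to these indices in their original order, gives

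$$\sum_{c\text{ neighbor of }i}\theta_c^\nu\le C_n\delta_i^\nu. \tag{18}$$

*Step 4: summation.* Let $I$ be a maximal set of indices in which no two distinct members are neighbors. Every index has a neighbor in $I$. For $i\in I$, put

$$a_i=\int_{A_i}\sqrt{\delta_i\,\xi(x)}\,dx,\qquad b_i=\int_{B_i}\sqrt{\delta_i/\xi^*(y)}\,dy .$$

By (12) and (15), $a_ib_i\ge\frac12\delta_i\operatorname{vol}A_i\operatorname{vol}B_i\ge\kappa_n\delta_i^{n+1}$.

If numbers $\delta_i\le\tau$ have distinct levels, a geometric series shows that their square roots sum to at most $5\sqrt\tau$. A point $x$ lies in $A_i$ for at most one $i\in I$ per level, and then $\delta_i\le2\xi(x)$. A slope $y$ lies in $B_i$ for at most one $i\in I$ per level, and then $\delta_i\le\frac43\xi^*(y)$. Hence

$$\sum_{i\in I}a_i\le8\int_Q\xi(x)\,dx,\qquad\sum_{i\in I}b_i\le6\operatorname{vol}Y .$$

By (18) and the Cauchy-Schwarz inequality,

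$$\sum_c\theta_c^\nu\le C_n\sum_{i\in I}\sqrt{a_ib_i}\le C_n\Big(\operatorname{vol}Y\int_Q\xi(x)\,dx\Big)^{1/2}.$$

Together with (16), this is (8). ∎

**Theorem 4.** *Under (2), Algorithm 1 terminates for every $\epsilon>0$, and the following bounds hold.*

*(i) For every initial set, $T(\epsilon)\le1+C_n(M/\epsilon)^{(n+1)/2}$.*

*(ii) If $S_1$ is a set of $N$ points as in Theorem 1, then $T(\epsilon)\le1+CN^{-1/n}(V/\epsilon)^{(n+1)/2}$, in expectation in the random case.*

*(iii) If step 4 adds one independent uniform point of $P$ at every iteration, then $\mathbb E\,T(\epsilon)\le C\big(1+(V/\epsilon)^{n/2}\big)$.*

*Proof.* By (4) and (8),

$$T(\epsilon)\le1+C_nM^{n/2}\bar\xi(S_1)^{1/2}\epsilon^{-\nu}. \tag{19}$$

Part (i) follows from $\bar\xi\le V\le M$. Part (ii) follows from Theorem 1, the bound $M\le CV$, and Jensen's inequality.

For (iii), draw the random points in advance and put $k=\lceil(V/\epsilon)^{n/2}\rceil$. Let $S'$ consist of the vertices of $P$ and the first $k$ random points. If iteration $k+1$ is reached, then $S_{k+1}\supseteq S'$, so $\bar\xi(S_{k+1})\le\bar\xi(S')$. Applying (19) from that iteration onwards and using Theorem 1, we obtain

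$$\mathbb E\,T(\epsilon)\le k+1+Ck^{-1/n}(V/\epsilon)^\nu\le k+1+C(V/\epsilon)^{n/2}.\qquad∎$$

The next two sections show that none of these orders can be improved.

## 3. Convex Program with a Concave Constraint

Convex programs with one additional concave constraint were studied by Tuy (1987), and they serve as a canonical form for difference-of-convex problems. Our hard problems belong to this class, so they need no integer variables.

Let $P$ be any polytope containing $[-1,2]^n$. Let $\phi$ be any continuous function on $P$ such that $\phi(x)+\|x\|^2$ is concave. Every continuous strongly concave function has this property after scaling. For a continuous concave function $\psi$ on $[0,1]^n$, consider

$$\min_{x,t}\ x_1\qquad\text{subject to}\qquad\phi(x)\le t,\qquad t_0\le t\le\psi(x),\qquad x\in[0,1]^n. \tag{20}$$

Here $t_0$ is a constant below all values of $\phi$ and $\psi$. Only the first constraint is non-convex, and (2) holds with $\rho=\frac12$.

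Put $\eta=\phi-\psi$. A point $x$ is feasible for (20), with a suitable $t$, exactly when $\eta(x)\le0$. It is feasible for Mod-$S$ exactly when $\eta(x)\le\xi(x|S)$. At iteration $c$, the lower bound is $z_1^c$ and the violation is at least $\eta(z^c)$.

### 3.1. Lower Bounds

The iterates sweep the cube in the direction of increasing $x_1$. A point $x$ must therefore be cut off before any iterate has passed it. Unless an auxiliary point helps, this requires an earlier iterate within distance of order $\epsilon$ in the first coordinate and $\sqrt\epsilon$ in the others. The proof uses the classical relation between empty balls and interpolation of a paraboloid (Edelsbrunner and Seidel, 1986).

**Theorem 5.** *Let $W=[a,b]\times[0,1]^{n-1}$ with $0\le a<b\le1$, and suppose that $\eta\le4\epsilon$ on $W$. Consider a run of Algorithm 1 on (20) with $z_1^T>b$. For $r>0$, let $W_r$ be the set of $x\in W$ such that every auxiliary point of $S_T$ is at distance at least $\sqrt{r^2+4\epsilon}$ from $x+re_1$. Then*

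$$T-1\ge\frac{r\operatorname{vol}W_r}{2^n\omega_{n-1}}\,\epsilon^{-(n+1)/2}.$$

*Proof.* Fix $x\in W_r$, and let $c\le T$ be the first iteration with $z_1^c>x_1$. Since $z^c$ is optimal for Mod-$S_c$, the point $x$ is infeasible for it. Thus $\xi(x|S_c)<\eta(x)\le4\epsilon$.

Put $q=x+re_1$, and let $\mu$ be optimal in (3) for $x$ and $S_c$. The function $\phi+\|\cdot-q\|^2$ is concave, so

$$\phi(x)+r^2\ge\hat\phi(x|S_c)+\sum_{z\in S_c}\mu_z\|z-q\|^2 .$$

Hence some $z\in S_c$ satisfies $\|z-q\|^2<r^2+4\epsilon$. By the definition of $W_r$, this point is not auxiliary. It is therefore an earlier iterate, and $z_1\le x_1$ by the choice of $c$. Expanding the square gives

$$2r(x_1-z_1)+\|x-z\|^2<4\epsilon .$$

So $x$ lies in the cylinder

$$0\le x_1-z_1<\frac{2\epsilon}r,\qquad\sum_{k\ge2}(x_k-z_k)^2<4\epsilon,$$

whose volume is $2^n\omega_{n-1}\epsilon^\nu/r$. The cylinders belonging to $z^1,\dots,z^{T-1}$ cover $W_r$, and the bound follows. ∎

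**Theorem 6.** *Let $\psi(x)=\phi(x)-4\epsilon(1-x_1)$, or more generally let $\psi$ be continuous and concave with*

$$4\epsilon(1-x_1)-\epsilon<\eta(x)\le4\epsilon(1-x_1)\qquad(x\in[0,1]^n). \tag{21}$$

*Then (20) is feasible, and its optimal value exceeds $\frac34$. Suppose that at iteration $T$ Algorithm 1 stops, or merely has a lower bound above $\frac12$. Let $N$ be the number of auxiliary points in $S_T$, however they were chosen. If*

$$N\le\frac{(6\epsilon)^{-n/2}}{4\omega_n}, \tag{22}$$

*then*

$$T>\frac{(4\omega_nN)^{-1/n}}{2^{n+3}\,\omega_{n-1}}\,\epsilon^{-(n+1)/2}. \tag{23}$$

*Proof.* By (21), $\eta\le0$ when $x_1=1$, and $\eta>0$ when $x_1\le\frac34$. This proves the first assertion. Moreover, $\eta>\epsilon$ when $x_1\le\frac12$, so stopping also implies $z_1^T>\frac12$.

Take $W=[0,\frac12]\times[0,1]^{n-1}$ and $R=(4\omega_nN)^{-1/n}$. By (22), $R^2\ge6\epsilon$, so $r=\sqrt{R^2-4\epsilon}\ge R/2$. The set $W\setminus W_r$ is covered by $N$ balls of radius $R$, whose total volume is $\frac14$. Thus $\operatorname{vol}W_r\ge\frac14$, and Theorem 5 gives (23). ∎

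The bound (23) matches Theorem 4(ii) in both $N$ and $\epsilon$. For the two initial sets proposed by Sinha et al., $N$ is $2^n$ or $n+1$. The worst-case count of the original algorithm under (2) is therefore $\Theta(\epsilon^{-(n+1)/2})$. A different stopping rule does not help, because the lower bound stays at least $\frac14$ below the optimum for this many iterations.

Theorem 6 also shows that every run on these problems has $N+T\ge\kappa_n\epsilon^{-n/2}$. Moreover, $N+T=O(\epsilon^{-n/2})$ is possible only if $N$ itself has order $\epsilon^{-n/2}$. The rule of Theorem 4(iii) thus attains the optimal total order, and its use of a constant fraction of auxiliary points is unavoidable.

### 3.2. A Single Problem for All Tolerances

The problems of Theorem 6 depend on $\epsilon$. This is necessary for an exact match with Theorem 4(i). Indeed, along any fixed run, (4), (8) and dominated convergence give

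$$\epsilon^\nu\big(T(\epsilon)-1\big)\le\sum_c\min\{\theta_c,\epsilon\}^\nu\longrightarrow0\qquad(\epsilon\to0).$$

Nevertheless, one problem attains the exponent.

**Theorem 7.** *Let $\chi(s)=\exp(-1/(1-s))$ for $s<1$ and $\chi(1)=0$. Put $\psi(x)=\phi(x)-\chi(x_1)$. Then $\psi$ is concave on $[0,1]^n$, and (20) has optimal value $1$. If the vertices of $P$ are the only auxiliary points, then*

$$T(\epsilon)\ge\kappa_n\frac{\epsilon^{-(n+1)/2}}{\ln^2(1/\epsilon)}\qquad\text{for all }0<\epsilon\le\tfrac1{12}.$$

*Proof.* With $\tau=1-s$, we have $\chi''(s)=\exp(-1/\tau)(1-2\tau)/\tau^4$. This is non-negative for $\tau\le\frac12$ and at least $-27/(16e)>-2$ for $\frac12\le\tau\le1$. Hence $\|x\|^2+\chi(x_1)$ is convex, and $\psi$ is concave. Since $\eta(x)=\chi(x_1)$, the feasible points are those with $x_1=1$.

Choose $0\le a<b<1$ with $\chi(a)=4\epsilon$ and $\chi(b)=2\epsilon$. Then

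$$b-a=\frac1{\ln(1/(4\epsilon))}-\frac1{\ln(1/(2\epsilon))}\ge\frac{\ln2}{\ln^2(1/\epsilon)} .$$

As $\chi$ is decreasing, $\eta\le4\epsilon$ on $W=[a,b]\times[0,1]^{n-1}$, and the algorithm can stop only when $z_1^c>b$. Take $r=\frac14$. Then $r+\sqrt{r^2+4\epsilon}<1$, while every vertex of $P$ is at distance at least $1$ from $[0,1]^n$. So $W_r=W$, and Theorem 5 completes the proof. ∎

For $\phi(x)=-\|x\|^2$, all functions in this problem are infinitely differentiable.

## 4. Linear Program with a Concave Budget Constraint

In operations models, the remaining constraints are usually linear and the concave function is often a sum of univariate costs. Linear constraints bring useful structure. For instance, Hillestad and Jacobsen (1980) use the fact that an optimum lies on an edge of the polytope. We show that a small number of linear constraints already produces the behavior of Section 3.

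Let $0<\epsilon<1$, and let $K$ be the least integer with $n4^{-K}<\epsilon$. With $u_{k,0}$ standing for $x_k$, the model is

$$\begin{aligned}
\min_{x,t,u}\quad&x_1\\
\text{subject to}\quad&-\sum_{k=1}^nx_k^2\le t,\\
&t+\sum_{k=1}^n\sum_{j=1}^K\big(2^{1-j}u_{k,j-1}-4^{-j}\big)+4\epsilon(1-x_1)\le0,\\
&|u_{k,j-1}-2^{-j}|\le u_{k,j}\le2^{-j},\qquad k=1,\dots,n,\quad j=1,\dots,K,\\
&x\in[0,1]^n,\qquad t\ge t_0 .
\end{aligned} \tag{24}$$

Here $P$ is as in Section 3, and $t_0$ is again a sufficiently negative constant. Apart from the first constraint, (24) is a linear program with $O(n\log(2n/\epsilon))$ variables and inequalities. The repeated folding is the device of Ben-Tal and Nemirovski (2001), in a form close to the approximation of the square used by Beach et al. (2022).

### 4.1. Joint Approximation

**Theorem 8.** *All conclusions of Theorem 6 hold for Algorithm 1 applied to (24) with $\phi(x)=-\|x\|^2$.*

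*Proof.* For $x\in[0,1]^n$, let $q(x)$ be the least value of the double sum in (24) under the constraints on $u$. Those constraints imply

$$2^{1-j}u_{k,j-1}-4^{-j}\ge u_{k,j-1}^2-u_{k,j}^2 .$$

Equality holds for the admissible choice $u_{k,j}=|u_{k,j-1}-2^{-j}|$. Summing over $j$ and $k$, and using $0\le u_{k,K}\le2^{-K}$, we obtain

$$\|x\|^2-n4^{-K}\le q(x)\le\|x\|^2 .$$

As the value function of a linear program, $q$ is convex and piecewise linear. Eliminating $u$ turns (24) into (20) with $\psi(x)=-q(x)-4\epsilon(1-x_1)$, and it does the same for their relaxations. This $\psi$ satisfies (21). ∎

### 4.2. Term-by-Term Approximation

For a separable constraint $\sum_{k=1}^m\phi_k(x_k)\le t$, one may keep a univariate approximation of each term and add the breakpoint $z_k^c$ to the $k$-th one. The algorithm stops when $\sum_k\phi_k(z_k^c)-t^c\le\epsilon$. The exponent then no longer depends on the number of variables, but the factor $\epsilon^{-1/2}$ lost against a grid remains.

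**Theorem 9.** *Suppose that $X\subseteq[0,1]^m$ and that each $\phi_k$ is concave and continuous on $[-1,2]$, with a range of length at most $4$. Start each approximation with $N\ge2$ equally spaced breakpoints, including $-1$ and $2$, and add only coordinates of the iterates. Then*

$$T(\epsilon)\le1+\frac{Cm}{N\epsilon}$$

*with an absolute constant $C$. If $N\le\frac18\sqrt{m/(6\epsilon)}$, there is such a problem, with linear objective and linear side constraints, on which $T(\epsilon)>m/(128N\epsilon)$.*

*Proof.* At each iteration before the last, the $m$ univariate gaps sum to more than $\epsilon$. By Theorems 1 and 3 with $n=1$, the gaps of any one term, summed over all iterations, are at most $C/N$. This proves the upper bound.

For the lower bound, take (24) with $n=1$ and tolerance $\epsilon/m$, and replace its variable $t$ by $t/m$. Add variables $x_2,\dots,x_m$ with $x_1=\dots=x_m$, and write the concave constraint as $-\sum_kx_k^2\le t$. All $m$ approximations coincide at every iteration. The run is therefore a run of Algorithm 1 on the univariate problem with tolerance $\epsilon/m$. The claim follows from (22) and (23), since $\omega_0=1$ and $\omega_1=2$. ∎

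## 5. Conclusions

We determined the worst-case number of relaxations that the IA algorithm solves for a concave constraint in a fixed number of variables, under the margin condition (2). Sampling only at relaxed solutions takes $\Theta(\epsilon^{-(n+1)/2})$ iterations. A supply of $N$ auxiliary points improves this by a factor of order $N^{1/n}$ and by no more, until $N$ reaches the order $\epsilon^{-n/2}$. In this range, no adaptive placement of the auxiliary points beats a grid or a random sample in the worst case. One random point per iteration is enough to reach the optimal expected order, without knowing the tolerance in advance.

The bounds count relaxations and do not measure the work needed to solve them. They also do not conflict with the experiments of Sinha et al., in which the concavity lies in the objective.

## Appendix A. Illustrative Example

For $n=1$ and $\phi(x)=-x^2$, the problem of Theorem 6 is

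$$\min\ x\qquad\text{subject to}\qquad-x^2\le t,\qquad t+x^2+4\epsilon(1-x)\le0,\qquad0\le x\le1 .$$

Its optimum is $x=1$. Take $S_1=\{-1,2\}$ and $\epsilon=0.01$. Between consecutive sample points $a<b$, the error is $(x-a)(b-x)$.

*Iteration 1.* The error at $x=0$ is $2$, which exceeds $\eta(0)=0.04$. Hence $z^1=0$.

*Iteration 2.* The relaxation requires $x(2-x)\ge0.04(1-x)$, which gives $z^2\approx0.0198$.

*Iteration 3.* The relaxation requires $(x-z^2)(2-x)\ge0.04(1-x)$, which gives $z^3\approx0.0394$.

The right end of the active secant stays at $2$, as in the method of false position. For general $\epsilon\le\frac12$, we again have $z^1=0$, and

$$z^{c+1}-z^c=4\epsilon\,\frac{1-z^{c+1}}{2-z^{c+1}}\le2\epsilon .$$

The algorithm cannot stop before $z^c\ge\frac34$, so it needs more than $3/(8\epsilon)$ iterations. For $\epsilon=10^{-6}$, this is more than 375,000 relaxations. If 501 equally spaced points of $[0,1]$ are added to $S_1$, the error on $[0,1]$ is at most $10^{-6}$, and the algorithm stops after the first relaxation.
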